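# How the Horizon Limits the Return Gap of Balanced Hyperplane Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The RGMDT framework states a return gap of $O(nQ_{\max}\sqrt{\epsilon/\log L})$ for $n$ agents that follow balanced hyperplane decision trees with $L=2^D$ leaves. We determine the best possible bound for a class of models favorable to trees. The critic is additive across agents, the action-value vectors lie within cosine distance $\epsilon$ of the constant vector, and their centered parts are proportional to a linear function of the local observation. Suppose that each agent has between $D^2$ and $2^{\sqrt D}$ actions, and that distances between its observations differ by a factor of at most $L^{1/4}$. For large $D$, the minimax gap at effective horizon $H$ is then

$$\Theta\Big(nQ_{\max}\sqrt{\epsilon\,\min\{1,\ \log(2H)/\log L\}}\Big).$$

The stated rate is therefore optimal at bounded horizon and false at long horizons. Without the distance condition, depth can lose its value much sooner. For trees with $B$-bit coefficients, a model with $2^{O(\sqrt D)}$ actions and horizon $B\,2^{O(\sqrt D)}$ forces a gap of $\Omega(Q_{\max}\sqrt\epsilon)$, the order that a single leaf already guarantees. If no hyperplane is used at two nodes, horizon $O(BD^5)$ suffices.

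## 1 Introduction

Decision trees (DTs) are extracted from reinforcement learning policies so that people can inspect the resulting decisions. Chen et al. [1] propose to grow such trees by clustering action-value vectors in cosine distance and separating the clusters with hyperplanes. For balanced trees they state a return gap of order $nQ_{\max}\sqrt{\epsilon/\log L}$. Their argument treats one round of clustering and gives the factor $Q_{\max}\sqrt\epsilon$. The gain of $1/\sqrt{\log L}$ from depth is asserted without a derivation.

We ask how much depth can gain, whatever algorithm builds the tree. **The key idea** is to view the environment as an adaptive adversary. It shows the tree an observation, sees the action, and chooses the next observation. A deterministic tree repeats its mistakes, so one costly observation can be shown forever. The return gap thus depends on the largest mistake that can be found in about $H$ queries.

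The main **contributions**, under the assumptions of Section 3, are:

1. We prove a lower bound of order $Q_{\max}\sqrt{\epsilon\min\{1,\log(2H)/\log L\}}$ for all trees of depth $D=\log_2L$, once there are at least a constant times $D\log(2D)$ actions.
2. We attain this bound with up to $2^{\sqrt D}$ actions when observations are well separated. Both bounds extend to $n$ agents with an additive critic.
3. When observations may be arbitrarily close, we show how to find a large mistake of any tree over a given finite set of hyperplanes. The attack sees only actions, and needs $2^{O(\sqrt D)}$ binary searches when there are enough actions. It needs only $O(D^3)$ if no hyperplane is reused.

## 2 Related Work

**Guarantees for Extracted Policies.** The closest results are RGMDT [1] and its predecessor RGMComm [2], which states an $O(nQ_{\max}\sqrt\epsilon)$ bound for clustered messages. Neither gives a lower bound. DAgger [3] and VIPER [4] bound the return in terms of an imitation loss that the policy class is assumed to achieve. They do not determine what a given depth can achieve.

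**Adaptive Attacks on Sketches.** Hardt and Woodruff [5] break every fixed linear sketch for norm estimation with polynomially many queries. Cohen and Stemmer [6] obtain the nearly optimal count $\tilde O(k^2)$ for $k$ rows in dimension above $40k$. A quadratic attack is also known for CountSketch [7]. These results do not cover our setting, because a tree chooses its measurements adaptively and its $L-1$ normals can span the whole space.

**Techniques We Build On.** Our upper bound combines fresh independent copies [8], hashing by a Gaussian projection [9], and the one-bit estimator of [10]. Its beam search draws on adaptive sparse recovery [11, 12] and median elimination [13]. The change of measure in our first lower bound follows the adaptive sensing literature [14]. The alternating sums in the second are the flag cochains of Varchenko and Gelfand [15]. The new step there is to extend a flag at random, so that few leaves remain compatible with it.

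## 3 Preliminaries and Problem Formulation

A **model** has finitely many states, $n$ agents with $m\ge2$ actions each, arbitrary joint transitions $P$, a reward $R$, an initial distribution, and a discount $\gamma\in[0,1)$. Agent $i$ observes $o_i(s)\in\mathbb R^d$. The **horizon** is $H=1/(1-\gamma)$, and

$$J(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tR_t .$$

The oracle $\pi^*$ is optimal among policies that see the state, and $Q^*$ is its action-value function.

A **tree** tests $\langle w,o\rangle\ge p$ at each internal node and has an action at each leaf. It has depth at most $D\ge1$, and we put $L=2^D$. This is the balanced case of [1]. The **return gap** of local trees $\mathcal T=(\mathcal T_1,\dots,\mathcal T_n)$ is $J(\pi^*)-J(\mathcal T)$.

Write $|\cdot|$ for the Euclidean norm and $\Pi$ for the projection onto $\mathbf 1^\perp\subset\mathbb R^m$. Fix $0<\epsilon<1$. The class $\mathcal M_\kappa$ consists of the models with $Q^*(s,\mathbf a)=\sum_iq_i(s)_{a_i}$, where the **action-value vectors** $q_i(s)\in\mathbb R^m$ satisfy:

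- **(A1)** $0<|q_i(s)|\le Q_{\max}$, and the cosine distance from $q_i(s)$ to $\mathbf 1$ is at most $\epsilon$.
- **(A2)** For a fixed matrix $M_i$, each $\Pi q_i(s)$ is a nonnegative multiple of $\Pi M_io_i(s)$.
- **(A3)** Each agent's observations have **spread** at most $\kappa$. The spread is the ratio of the largest to the smallest distance between distinct observations.

Condition (A2) covers linear and cosine-normalized critics. Under it each agent could act optimally from its own observation, so the whole gap is due to the tree. Taking $\kappa=\infty$ drops (A3). We set

$$\sigma=Q_{\max}\sqrt{2\epsilon-\epsilon^2},\qquad \Gamma=Q_{\max}\sqrt{\epsilon\,\min\{1,\ \ln(2H)/D\}} .$$

All implicit constants are absolute. We omit the agent index when $n=1$.

## 4 Theoretical Results and Methodology

We first reduce the return gap to the one-step **regret** $\rho(s,\mathbf a)=\max Q^*(s,\cdot)-Q^*(s,\mathbf a)$. We then treat one agent, $n$ agents, and unrestricted spread. Complete proofs are in the Appendix.

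**Lemma 4.1** (Regret and Realization Lemma).

1. $J(\pi^*)-J(\mathcal T)=(1-\gamma)\sum_t\gamma^t\,\mathbb E_{\mathcal T}\,\rho(s_t,\mathbf a_t)$.
2. Under (A1), $|\Pi q_i(s)|\le\sigma$, so each agent contributes at most $\sqrt2\,\sigma$ to the regret.
3. Let $n=1$. For any transitions and any vectors $x(s)$ with $|x(s)|\le1$, some reward gives the action-value vectors $q(s)=(1-\epsilon)Q_{\max}\mathbf 1/\sqrt m+\sigma\Pi x(s)$. These satisfy (A1).

Part 1 is the performance difference identity [16].

**Theorem 4.2** (Lower Bound). There are $c,C_0>0$ such that, if $m\ge C_0D\ln m$, then for every $H\ge1$ some fully observed single-agent model in $\mathcal M_{10}$ gives every tree a return gap of at least $c\,\Gamma$.

**Proof Sketch.** We hide a spike in one coordinate of a Gaussian vector. A path inspects only $D$ directions, so a spike worth about $\Gamma$ is missed with probability $\Omega(1/H)$. The environment resamples until a miss occurs and then stays there.

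**Theorem 4.3** (Upper Bound). If $m\le2^{\sqrt D}$ and $\kappa\le L^{1/4}$, every single-agent model in $\mathcal M_\kappa$ has a tree with return gap $O(\Gamma)$.

**Proof Sketch.** The upper half of the tree hashes the observation, and each hash value has its own random subtree. Until two visited observations collide, adaptivity gives the environment no advantage. Section 5 gives the construction.

**Theorem 4.4** (Minimax Return Gap). Let $D$ be sufficiently large, $D^2\le m\le2^{\sqrt D}$ and $10\le\kappa\le L^{1/4}$. For all $n$ and $H$,

$$\sup_{\mathcal M_\kappa}\ \min_{\mathcal T}\ \big[J(\pi^*)-J(\mathcal T)\big]=\Theta(n\Gamma).$$

**Remark 4.5.** For one agent, (A1) implies that every clustering has average cosine distance at most $4\epsilon$ in the sense of [1]. Indeed, all vectors and cluster centers lie in a convex cone of half-angle $\arccos(1-\epsilon)$. Theorem 4.2 therefore shows that the depth factor in [1, Theorem 4.2] cannot hold uniformly in $\gamma$. Appendix A.2 gives the same conclusion for the average return. The lower bound on $m$ is necessary up to a logarithmic factor, since depth $m-1$ finds the best action exactly.

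We now drop (A3). Fix a finite nonempty **dictionary** $\mathcal W$ of affine hyperplanes in $\mathbb R^m$, and put $\beta=1+\lceil\log_2|\mathcal W|\rceil$. A *$\mathcal W$-tree* takes all its splits from $\mathcal W$.

**Theorem 4.6** (Unrestricted Spread). In each case below, some fully observed single-agent model in $\mathcal M_\infty$ gives every tree of the stated kind a return gap of at least $Q_{\max}\sqrt\epsilon/8$.

- **(a)** All $\mathcal W$-trees, if $m\ge55D2^k$ and $H\ge4\beta D\,2^{k+D/k}$ for some integer $k\ge1$.
- **(b)** The $\mathcal W$-trees whose nodes use pairwise different hyperplanes, if $m\ge110D^2$ and $H\ge24\beta D^3$.

**Proof Sketch.**

*Step 1: Certifying part of a hidden path.* A nonzero $j$-th order difference of the action across $j$ hyperplanes shows that a single path accounts for all of them. Evaluating it takes $2^j$ queries.

*Step 2: Finding many extensions.* We move within the intersection of these hyperplanes toward points where one action is clearly best. Either the tree errs, or the difference changes and binary search finds another hyperplane. We collect $D2^k$ different ones.

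*Step 3: Exhausting the leaves.* A path accounts for at most $D$ of the extensions. A random extension therefore keeps at most a $2^{-k}$ fraction of the leaves in expectation. After about $D/k$ rounds none is likely to remain, so the tree must have erred.

**Remark 4.7.** For $B$-bit coefficients, $\beta=O(Bm)$. With $k=\lceil\sqrt D/2\rceil$ and the smallest allowed $m$, the horizons in Theorem 4.6 are $O(BD^22^{3\sqrt D})$ and $O(BD^5)$. For large $D$ and $B\le2^{\sqrt D}$, Theorem 4.3 gives gap $O(Q_{\max}\sqrt\epsilon\,D^{-1/4})$ at the same $m$ and $H$ when the spread is at most $L^{1/4}$. For $M=I$ and integer observations of norm at most $L^{1/4}/2$, its trees need only $O(D)$-bit coefficients (Appendix A.4).

## 5 Constructing Hashed Decision Trees to Minimize Return Gaps

The lower half of our tree must find a nearly largest coordinate of $x=\Pi Mo$.

**Lemma 5.1** (Action Selection Lemma). Let $D\ge2$, $m\le2^{\sqrt D}$, and let $r\ge1$ be an integer. There is a random tree $\tau$ of depth at most $D/2$, with all thresholds zero, such that every unit vector $x\perp\mathbf 1$ satisfies

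$$\Big(\mathbb E\,(\max x-x_{\tau(x)})^r\Big)^{1/r}=O\big(\sqrt{r/D}\big).$$

Estimating every coordinate would cost an extra factor $\sqrt{\log m}$ when $r$ is small. The following search avoids it.

**Beam Search over Actions.** Fix an integer $K\ge1$ and put $j_*=\lceil\log_2m\rceil$. Give each action an independent uniform string in $[K]\times[256]^{j_*}$. A *level-$j$ bucket* is the set of actions with a given prefix of length $j+1$. There are $N_j=K256^j$ such buckets, some possibly empty. The *score* of a bucket is the sum of its coordinates of $x$.

1. Keep all $K$ buckets at level $0$.
2. For $j=1,\dots,j_*$, keep the $b_j=\lceil K2^{-j}\rceil$ highest-scoring children of the buckets kept at level $j-1$.
3. Take the first $\min\{K,m\}$ actions, and one action from each nonempty bucket kept at level $j_*$. Return the best of them.

Every comparison is a hyperplane test with threshold zero. Selection takes linearly many comparisons [17], so the depth is $O(K+\log m)$.

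**Hashing the Observation.** Rescale so that the smallest distance between observations is $1$, and fix an observation $o_0$. Draw a standard Gaussian vector $g$ and put $y(o)=\langle g,o-o_0\rangle$. Let $I=2^{\lfloor D/2\rfloor}$ and $Y=\sqrt{\kappa I}$. Divide the line into two rays and $I-2$ equal intervals covering $[-Y,Y]$.

The top $\lfloor D/2\rfloor$ levels locate $y(o)$ by binary search. Below each of the $I$ pieces, attach an independent tree from Lemma 5.1 with $r=\lceil\ln 2H\rceil$, applied to $\Pi Mo$. The construction does not use the transitions.

## 6 Conclusion and Future Works

In the range of Theorem 4.4, the RGMDT rate must be multiplied by $\sqrt{\log 2H}$, up to the point where depth gains nothing, and no algorithm can improve on the corrected rate. With unrestricted spread and finite-precision splits, that point comes much earlier.

Two questions remain open. We do not know whether Theorem 4.6 holds for arbitrary real coefficients. We also do not know whether a horizon polynomial in $D$ and $\beta$ defeats trees that reuse hyperplanes. Our lower bounds concern depth, and do not apply to unbalanced trees with $L$ leaves.

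## References

[1] J. Chen, H. Zhou, Y. Mei, C. Joe-Wong, G. Adam, N. D. Bastian, T. Lan. RGMDT: Return-gap-minimizing decision tree extraction in non-Euclidean metric space. NeurIPS 2024.

[2] J. Chen, T. Lan, C. Joe-Wong. RGMComm: Return gap minimization via discrete communications in multi-agent reinforcement learning. arXiv:2308.03358.

[3] S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS 2011.

[4] O. Bastani, Y. Pu, A. Solar-Lezama. Verifiable reinforcement learning via policy extraction. NeurIPS 2018.

[5] M. Hardt, D. P. Woodruff. How robust are linear sketches to adaptive inputs? STOC 2013.

[6] E. Cohen, U. Stemmer. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008.

[7] E. Cohen, J. Nelson, T. Sarlós, U. Stemmer. Tricking the hashing trick. AAAI 2023.

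[8] O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, E. Yogev. A framework for adversarially robust streaming algorithms. PODS 2020.

[9] M. Datar, N. Immorlica, P. Indyk, V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. SoCG 2004.

[10] Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression. IEEE Trans. Inf. Theory, 2013.

[11] P. Indyk, E. Price, D. P. Woodruff. On the power of adaptivity in sparse recovery. FOCS 2011.

[12] R. J. Kunsch, M. Wnuk. Uniform approximation of vectors using adaptive randomized information. arXiv:2408.01098.

[13] E. Even-Dar, S. Mannor, Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT 2002.

[14] E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. IEEE Trans. Inf. Theory, 2013.

[15] A. N. Varchenko, I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. Funct. Anal. Appl., 1987.

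[16] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML 2002.

[17] M. Blum, R. Floyd, V. Pratt, R. Rivest, R. Tarjan. Time bounds for selection. JCSS, 1973.

[18] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl., 1971.

[19] G. Bennett. Probability inequalities for the sum of independent random variables. JASA, 1962.

## A Theoretical Proofs

### A.1 Proof of Lemma 4.1

Let $V=\max_{\mathbf a}Q^*(\cdot,\mathbf a)$. The Bellman equation gives

$$\mathbb E\rho(s_t,\mathbf a_t)=\mathbb E[V(s_t)-R_t-\gamma V(s_{t+1})].$$

Summing with weights $(1-\gamma)\gamma^t$ proves part 1.

The sine of the angle between $q_i(s)$ and $\mathbf 1$ is at most $\sqrt{2\epsilon-\epsilon^2}$, which proves part 2.

For part 3, put $R(s,a)=q(s)_a-\gamma\sum_{s'}P(s'|s,a)\max q(s')$. Then $q$ is the unique solution of the Bellman optimality equation. Condition (A1) follows from $(1-\epsilon)^2Q_{\max}^2+\sigma^2=Q_{\max}^2$. ∎

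### A.2 Proof of Theorem 4.2

Put $\theta=\min\{D,\ln2H\}\ge\ln2$, $\lambda=\sqrt{\theta/6}$ and $u=\lambda\sqrt{m/D}$. Draw $g\sim N(0,I_m)$ and an independent uniform $b\in[m]$, and let $z=g+ue_b$. A tree *misses* $(z,b)$ if $\mathcal T(z)\ne b$.

*Step 1: Every tree misses often enough.* For a leaf $\ell$, let $\Pi_\ell$ project onto the span of the normals on its path. Whether $z$ reaches $\ell$ depends only on $\Pi_\ell z$. For that event we may therefore replace the shift $ue_b$ by $u\Pi_\ell e_b$. Applying the Gaussian density ratio to each leaf gives

$$\Pr[\text{miss}]=\mathbb E\big[\mathbf 1\{\mathcal T(g)\ne b\}\,e^Z\big],\qquad Z=u\langle e_b,\Pi_\ell g\rangle-\tfrac12u^2|\Pi_\ell e_b|^2,$$

where $\ell$ is now the leaf reached by $g$.

Orthonormalize the normals along the path of $g$. Each new direction is determined by the earlier inner products and is orthogonal to the earlier directions. Its inner product with $g$ is thus conditionally standard normal. Hence $\mathbb E|\Pi_\ell g|^2\le D$.

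Averaging over $b$ and using Cauchy–Schwarz gives $\mathbb E|Z|\le\lambda+\lambda^2/2$. With probability at least $3/4$, therefore,

$$|Z|\le4\lambda+2\lambda^2\le1+6\lambda^2=1+\theta .$$

Also $\Pr[\mathcal T(g)\ne b]=1-1/m\ge3/4$. So $\Pr[\text{miss}]\ge e^{-1-\theta}/2>e^{-\theta}/6$.

Call $(z,b)$ *regular* if $\|g\|_\infty\le u/4$ and $|g|\le2\sqrt m$. For large $C_0$, it is irregular with probability at most

$$2m\,e^{-\theta m/(192D)}+e^{-m/2}\le e^{-\theta}/42 .$$

It is therefore regular and missed with probability at least $e^{-\theta}/7$.

*Step 2: One finite sample works for all trees.* Draw $N=(Lm)^{10}$ independent pairs. On $2N$ pairs, the events "regular and missed by $\mathcal T$" realize at most $S=(2N+1)^{(m+1)L}m^L$ patterns. By [18], the probability that some empirical frequency is off by more than $\alpha$ is at most $4Se^{-N\alpha^2/8}$. For $\alpha=e^{-\theta}/14\ge L^{-2}/14$ this is below $1/2$, because $m$ is large.

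The difference of two sample points has density at most $(4\pi)^{-m/2}$. A ball of radius $\sqrt m/2$ has volume at most $(\pi e/2)^{m/2}$. So some two points are within $\sqrt m/2$ of each other with probability at most $N^2(e/8)^{m/2}<1/2$.

Fix a sample that avoids both events, and keep its regular pairs. Their points have norm below $2.5\sqrt m$, so their spread is at most $10$. Every tree misses a fraction $p\ge e^{-\theta}/14\ge1/(28H)$ of them.

*Step 3: The model.* The states are the kept pairs $(z,b)$, the observation is $z$, and the initial state is uniform. Action $b$ moves to a uniform state. Every other action stays in place. Apply Lemma 4.1(3) with $x=z/(3\sqrt m)$.

By regularity, a miss has regret at least

$$\frac{\sigma u}{6\sqrt m}=\frac\sigma6\sqrt{\frac{\theta}{6D}}\ge\frac{\Gamma}{6\sqrt6}.$$

The tree misses at time $t$ with probability $1-(1-p)^{t+1}$. The discounted average of this probability is $p/(1-\gamma+\gamma p)\ge1/29$. Lemma 4.1(1) completes the proof. ∎

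*Average return.* Take $\theta=D$ and put $\gamma=1$ in the reward of A.1. Then $q$ is a relative action-value function, and telescoping shows that the average return gap equals the average regret. Every tree eventually stays at a missed state, so its gap is at least $\sigma/(6\sqrt6)$.

### A.3 Proof of Lemma 5.1

We first show that the output $a$ of the beam search satisfies

$$\Pr[\max x-x_a>3w]\le\frac1{Kw^2}\qquad(w>0).\tag{1}$$

We may assume $K^{-1/2}\le w\le1$ and $m>K$. Put

$$\delta_j=w2^{-j},\qquad\eta_j=\frac1{N_j\delta_j^2}=\frac{64^{-j}}{Kw^2}\le1 .$$

*Step 1: Most scores are accurate.* Call an action $a$ *$j$-clean* if, at every level $j'\ge j$, its bucket's score is within $\delta_{j'}$ of $x_a$. Since $x\perp\mathbf 1$, the error at level $j$ has mean $-x_a/N_j$. Its variance is at most $(1-x_a^2)/N_j$, so its second moment is at most $1/N_j$. Thus $a$ fails to be $j$-clean with probability at most $\sum_{j'\ge j}\eta_{j'}\le2\eta_j$.

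*Step 2: Few buckets mislead.* A level-$j$ bucket is *misleading* if its score exceeds $3\delta_j$ and it contains no $j$-clean action. Call $a$ *heavy* if $|x_a|>\delta_j$. There are at most $\delta_j^{-2}$ heavy actions. The expected number of misleading buckets that contain one is therefore at most $2\eta_j\delta_j^{-2}$.

Let $X$ be the sum of the non-heavy coordinates in a fixed bucket. Since $x\perp\mathbf 1$,

$$|\mathbb EX|=\frac1{N_j}\Big|\sum_{a\text{ heavy}}x_a\Big|\le\frac1{\delta_jN_j}\le\delta_j .$$

By Bennett's inequality [19], a sum of independent centered variables bounded by $\delta$, with total variance at most $v$, exceeds $t$ with probability at most $(ev/(\delta t))^{t/\delta}$. Taking $v=1/N_j$ and $t=2\delta_j$ gives $\Pr[X>3\delta_j]\le2\eta_j^2$. Summing over the $N_j$ buckets adds $2\eta_j\delta_j^{-2}$ to the expected count.

By Markov's inequality, level $j$ has $b_j$ or more misleading buckets with probability at most $4\cdot8^{-j}/(Kw^2)^2$.

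*Step 3: A good action survives.* Except with probability $(\frac47+\frac1{32}+\frac1{128})/(Kw^2)<1/(Kw^2)$, the following all hold:

- every level $j\ge1$ has fewer than $b_j$ misleading buckets;
- a fixed best action is $1$-clean;
- all actions have different strings.

Assume this. One of the first $K$ actions has $x_a\ge-w$, so we are done if $\max x\le2w$. Otherwise we claim that, at each level $j$, some kept bucket contains a $(j+1)$-clean action with

$$x_a\ge\max x-2w+2\delta_j .$$

The best action proves this for $j=0$. Let $a$ prove it for $j-1$, so that $x_a>4\delta_j$. If the level-$j$ bucket of $a$ is kept, $a$ proves it for $j$. If not, all $b_j$ kept buckets have score at least $x_a-\delta_j>3\delta_j$. One of them is not misleading, so it contains a $j$-clean action $a'$ with $x_{a'}\ge x_a-2\delta_j$. This proves the claim. The nonempty buckets at the last level are singletons, so (1) follows.

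*Step 4: Moments.* Run $r$ independent searches and return the best output. The depth is at most $C_1r(K+\log_2m)$ for a constant $C_1$. By (1), the loss exceeds $y$ with probability at most $(9/(Ky^2))^r$. Integrating, its $r$-th moment is at most $2(3/\sqrt K)^r$.

If $r\le(\log_2m)/(4C_1)$, take $K=\lfloor D/(4C_1r)\rfloor\ge1$. The depth is at most $D/2$, because $\log_2^2m\le D$.

Otherwise $\log m=O(r)$. Let $k=\lfloor D/2\rfloor$, draw independent standard Gaussian vectors $g_1,\dots,g_k$, and test the signs of $\langle g_i,x\rangle$. Return a largest coordinate of

$$\hat x=\frac1k\sqrt{\frac\pi2}\,\sum_{i\le k}\operatorname{sign}\langle g_i,x\rangle\,g_i .$$

We have $\mathbb E\hat x=x$, and each coordinate of $\hat x-x$ is sub-Gaussian with variance proxy $O(1/k)$. The loss is at most $2\|\hat x-x\|_\infty$. Its $L^r$ norm is $O(\sqrt{(r+\log m)/k})=O(\sqrt{r/D})$. ∎

### A.4 Proofs of Theorems 4.3 and 4.4

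*Proof of Theorem 4.3.* If $D<4$ or $H>L^{1/32}$, Lemma 4.1(2) already gives $O(\Gamma)$. If there is only one observation, a single leaf is optimal. Otherwise use the random tree of Section 5.

Two distinct observations fall in the same piece only if $|y(o)|\ge Y$ or $|y(o)-y(o')|\le2Y/(I-2)$. This has probability at most

$$p_0=\kappa/Y+4Y/I=O(L^{-1/8}).$$

Let $\tau_1,\tau_2,\dots$ be independent trees from Lemma 5.1. The real process can be generated by assigning the next unused $\tau_i$ whenever it enters a new piece. Define an *ideal* process that assigns the next unused $\tau_i$ whenever it meets a new observation, using the same transition randomness.

The two processes agree until two distinct visited observations share a piece. The ideal process is independent of $g$. So they disagree by time $t$ with probability at most $\binom{t+1}2p_0$.

Let $\rho_i$ be the loss of $\tau_i$ on the normalized vector $\Pi Mo$ of the $i$-th new observation in the ideal process. Set $\rho_i=0$ if that vector is zero or there is no such observation. The observation is determined before $\tau_i$ is used, so Lemma 5.1 bounds $\mathbb E\rho_i^r$. By (A2), the expected ideal regret at time $t$ is at most

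$$\sigma\,\mathbb E\max_{i\le t+1}\rho_i\le\sigma\,(t+1)^{1/r}\,O\big(\sqrt{r/D}\big).$$

Under the weights $(1-\gamma)\gamma^t$, the mean of $t+1$ is $H$ and the mean of $\binom{t+1}2$ is at most $H^2$. Lemma 4.1 and Jensen's inequality bound the expected gap by

$$O\big(\sigma H^{1/r}\sqrt{r/D}+\sigma H^2L^{-1/8}\big)=O(\Gamma),$$

since $H^{1/r}\le e$ and $H^2L^{-1/8}\le L^{-1/16}$. Some realization of the tree does at least this well. ∎

*Rounding, for Remark 4.7.* Let $M$ be the identity and let the observations be integer vectors of norm at most $L^{1/4}/2$. We can then skip the rescaling and take $o_0=0$ and $\kappa=L^{1/4}$. After multiplication by $m$, the beam tests have integer coefficients of size at most $2m$.

Clip all Gaussian coordinates to $[-L,L]$, and round them and the thresholds to multiples of $L^{-3}$. For a fixed observation, except with probability $O(DL^{-2})$, no sign test in a given subtree changes and $y(o)$ moves by at most $1/L$. The estimates above keep their order.

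*Proof of Theorem 4.4.* The regret is a sum over agents. For the upper bound, draw the agents' trees independently. Conditioned on the other trees, agent $i$ faces an environment that is independent of its own tree. The preceding proof then bounds its expected contribution by $O(\Gamma)$.

For the lower bound, $m\ge D^2$ implies $m\ge C_0D\ln m$ when $D$ is large. Take $n$ independent copies of the model in Theorem 4.2 and add their rewards. ∎

### A.5 Proof of Theorem 4.6

An answer $a$ to a query $z\ne0$ is a **mistake** if $\max z-z_a\ge|z|/2$. We describe attacks that know $\mathcal W$, see only the tree's answers, and stop at the first mistake.

*Step 1: Flags.* A *flag* is a chain $\mathbb R^m=F_0\supset\dots\supset F_j$ in which each $F_i$ is a *wall* of $F_{i-1}$. This means that $F_i=h\cap F_{i-1}$ for some $h\in\mathcal W$, and that it has codimension one in $F_{i-1}$. A point of $F_j$ is *generic* if it lies on no wall of $F_j$.

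Let $\nu_i$ be a unit normal to $F_i$ within $F_{i-1}$. For generic $x\in F_j$, signs $\xi\in\{\pm1\}^j$ and sufficiently small $\delta>0$, put

$$x^\xi=x+\sum_{i=1}^j\xi_i\,\delta^{\,j+1-i}\nu_i,\qquad\Delta_j(x)=\sum_\xi\xi_1\cdots\xi_j\;e_{\mathcal T(x^\xi)} .$$

In particular, $\Delta_0(x)=e_{\mathcal T(x)}$. Evaluating $\Delta_j$ takes $2^j$ queries.

The side of $h\in\mathcal W$ on which $x^\xi$ lies is given by the following **sign rule**. If $h\not\supset F_j$, it is the side of $x$. Otherwise let $i$ be least with $h\supset F_i$, so that $h\cap F_{i-1}=F_i$. The normal $w$ of $h$ is orthogonal to $\nu_{i+1},\dots,\nu_j$ but not to $\nu_i$. The side is then the sign of $\xi_i\langle w,\nu_i\rangle$.

Call a leaf *compatible* with the flag if, for every $i\le j$, its path contains a hyperplane $h$ with $h\cap F_{i-1}=F_i$. If this fails for some $i$, then whether $x^\xi$ reaches the leaf does not depend on $\xi_i$. That leaf's contribution to $\Delta_j(x)$ cancels. Hence

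$$\Delta_j(x)\ne0\ \Longrightarrow\ \text{some }x^\xi\text{ reaches a compatible leaf.}\tag{2}$$

*Step 2: Bisection.* Let $p,p'\in F_j$ be generic with $\Delta_j(p)\ne\Delta_j(p')$, and suppose that no point of the segment $[p,p']$ lies on two walls. By the sign rule, $\Delta_j$ is constant between consecutive wall crossings.

With at most $\beta-1$ evaluations, binary search finds a crossing $y$ at which $\Delta_j$ changes. The point $y$ is generic in its wall $G$. Extend the flag by $F_{j+1}=G$. The sign rule shows that $\Delta_{j+1}(y)$ is, up to sign, the jump of $\Delta_j$ at $y$. So $\Delta_{j+1}(y)\ne0$.

*Step 3: Many extensions.*

**Lemma A.1.** Let $p\in F_j$ be generic with known value $\Delta_j(p)\ne0$, and let $m>36(j+N)$. With at most $N\beta2^j$ queries one finds either a mistake, or $N$ distinct walls of $F_j$, each with a generic point at which the corresponding $\Delta_{j+1}$ is nonzero.

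*Proof.* We find the walls one at a time. Let $U$ be the space of directions parallel to $F_j$ and to all walls found so far, and let $\Pi_U$ project onto it. Then

$$\sum_b|e_b-\Pi_Ue_b|^2=\operatorname{codim}U<j+N .$$

So some $b$ has $|e_b-\Pi_Ue_b|\le1/6$. When $j=0$, we can also require $b\ne\mathcal T(p)$.

Put $p'=p+t\,\Pi_Ue_b$, with $t$ so large that $|p'/t-e_b|<1/5$. The segment $[p,p']$ misses the earlier walls, because it is parallel to them and $p$ lies on none. Perturb $p'$ slightly within $F_j$ so that these facts persist, $p'$ is generic, and the segment meets no two walls at one point. The last two requirements exclude only finitely many proper affine subspaces.

Evaluate $\Delta_j(p')$. Each query $z$ satisfies $|z/t-e_b|<1/5$, so for $a\ne b$,

$$z_b-z_a>(1-\sqrt2/5)\,t>|z|/2 .$$

Unless a mistake occurs, every answer is $b$. Then $\Delta_j(p')=0$ if $j\ge1$, and $\Delta_0(p')=e_b$ if $j=0$. In both cases $\Delta_j(p')\ne\Delta_j(p)$, and Step 2 gives a new wall. ∎

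*Step 4: The attack for (a).* Let $N=D2^k$ and $j_*=\lfloor D/k\rfloor+1$. Start with the flag $F_0$ and query any generic point. In each of $j_*$ rounds, apply Lemma A.1 and extend the flag by a uniformly chosen one of the $N$ walls. The lemma applies because $j\le D$ and $m\ge55N$. The number of queries is at most

$$N\beta2^{j_*}\le2\beta D\,2^{k+D/k}\le H/2 .$$

Let $X_j$ be the number of compatible leaves after $j$ rounds, or $0$ if a mistake has occurred. A leaf has at most $D$ hyperplanes on its path, so it stays compatible for at most $D$ of the $N$ walls. Therefore

$$\mathbb EX_{j_*}\le2^D(D/N)^{j_*}=2^{D-kj_*}\le\tfrac12 .$$

If no mistake occurs, (2) gives $X_{j_*}\ge1$. So the attack finds a mistake with probability at least $1/2$.

*Step 5: The attack for (b).* Here we keep only a flag $F_1=h$ and a generic point with $\Delta_1\ne0$. By (2), $h$ is the split of a unique node $v$. Lemma A.1 with $j=0$ and one wall supplies the first such pair.

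In each round, apply Lemma A.1 with $j=1$ and $N=2D^2$. Choose one of the walls $G$ uniformly, with its point $y$. Take a ball around $y$ that meets only those hyperplanes of $\mathcal W$ that contain $G$.

Since $\Delta_2(y)\ne0$, there is a sign $\xi_1$ for which $y^{(\xi_1,+)}$ and $y^{(\xi_1,-)}$ receive different answers. Four queries identify it. These two points lie in the ball, on the same side of $h$. After a small perturbation, bisect between them using the flag $F_0$. This gives a hyperplane $h'\ne h$ and a generic point of $h'$ in the ball with $\Delta_1\ne0$. Replace $h$ by $h'$.

Call $G$ *bad* if it is the intersection of $h$ with the split of a proper ancestor of $v$. At most $D$ walls are bad. If $G$ is not bad, no such ancestor's split meets the ball. Some point of the ball reaches $v$ by (2), so the whole ball does. By (2) again, the node of $h'$ lies on the path of a point in the ball. It is neither $v$ nor an ancestor of $v$, so it is a proper descendant.

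The depth of an internal node cannot increase $D$ times. Thus $D$ rounds without a mistake must include a bad choice, which has probability at most $D^2/N=1/2$. The number of queries is at most

$$1+\beta+D(2N\beta+\beta+4)\le12\beta D^3\le H/2 .$$

*Step 6: The model.* Fix all non-random choices of the attack, and let it stop if the answers are inconsistent with every tree of the relevant kind. It then has finitely many histories. Every query lies off all hyperplanes of $\mathcal W$, and the inequalities used above are strict. We can therefore choose the queries to be nonzero and different at different histories.

The states are the histories together with their pending query $z$, and the observation is $z$. An action that is a mistake leaves the state unchanged. Any other action is recorded as the answer, and the attack moves to its next query. When the attack ends without a mistake, the process enters an absorbing state with a new nonzero observation.

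Apply Lemma 4.1(3) with $x=z/|z|$. The model is fully observed and lies in $\mathcal M_\infty$, and every mistake has regret at least $\sigma/2$.

With probability at least $1/2$, the tree makes a mistake by time $t_0=\lfloor H/2\rfloor$ and repeats it forever. Since $\gamma^{t_0}\ge1-t_0/H\ge1/2$, Lemma 4.1(1) gives a return gap of at least $\sigma/8\ge Q_{\max}\sqrt\epsilon/8$. ∎
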